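# A Bayesian Information Criterion With Asymptotically Minimax Error Tradeoff for Source Enumeration in Large Calibrated Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Source enumeration with $m$ antennas and $n$ snapshots is studied for $m/n\to c\in(0,\infty)$. The Bayesian information criterion (BIC) of Huang *et al.* has a vanishing probability of false alarm, but it fails below the eigenvalue phase transition. For a calibrated half-wavelength uniform linear array, with Gaussian sources in white Gaussian noise of unknown power, we determine the asymptotically best tradeoff between false alarm and missed detection, and we construct a BIC variant that attains it. The sources may be arbitrarily close and may have any nonsingular covariance. Let $\alpha$ be the false-alarm level and $\Lambda=\log(m/\alpha)$. Suppose that there are $d\le K$ sources, where $K\log(K\log m)=o(\Lambda)$, and that the smallest signal eigenvalue is at least $\gamma$ times the noise power. If $\alpha\to0$ at most polynomially fast, the minimax probability of missed detection is $1-\Phi(\sqrt n(\gamma-1)-\sqrt{2\Lambda})^d+o(1)$. For bounded $\gamma$ beyond this boundary, its exact exponent is found for all levels down to exponentially small ones. In particular, $o(m/\log m)$ sources can be counted with exponentially small errors for every fixed $\gamma>1$, including values below the phase transition $1+\sqrt c$. The detector requires a multidimensional search.**

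***Index Terms*—Array manifold, Bayesian information criterion (BIC), error exponent, minimax detection, source enumeration.**

## I. Introduction

Large antenna arrays often operate with about as many snapshots as antennas. Direction finding and beamforming depend on an estimate of the source number, and this estimate can be too large or too small. It is therefore useful to know how small the two error probabilities can be made simultaneously.

Most enumerators use only the sample eigenvalues, through either an information criterion [2], [3] or a sequence of tests [4]. Huang *et al.* [1] derived a BIC for the regime $m,n\to\infty$, $m/n\to c$, with a fixed number $d$ of sources. They showed that its probability of false alarm tends to zero. They also gave a Gaussian approximation to its probability of missed detection when the smallest signal eigenvalue $\lambda_d$ exceeds the phase transition $\tau(1+\sqrt c)$ of [5], where $\tau$ is the noise power. However, the decision level in [1, eq. (34)] grows like $\log n$, as does the eigenvalue gap required by the recent singular BIC [6]. Bai *et al.* [7] proved consistency of Akaike's criterion under a bounded gap, and the methods of [8]–[10] reach every fixed $\lambda_d$ above the transition. For fixed eigenvalues below it, the sample eigenvalues permit only weak detection [11], [12]. Error exponents of eigenvalue tests for one source were computed in [13].

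Other enumerators exploit the array manifold, as in [14]. The work closest to ours is that of Arkind and Nadler [15]. They used maxima of random processes to approximate the power needed to detect one source and proposed a joint detection and estimation scheme; see also [16]. Closely spaced sources are counted under bounded noise in [17], and within a single cluster at low noise in [18]. To our knowledge, the optimal tradeoff between the two errors has not been determined for several sources at unrestricted locations.

We determine this tradeoff for the calibrated uniform linear array (ULA) and thereby strengthen both conclusions of [1] for that array. The proposed detector meets any prescribed false-alarm level, down to exponentially small ones. Its worst-case probability of missed detection is evaluated in closed form, to within $o(1)$ near the detection boundary and in exponent beyond it. Matching lower bounds hold for all detectors. The source number may grow with $m$, subject to (3) below. The scale $\sqrt{2\log m/n}$ that appears is the familiar one for the largest of $m$ noisy beams. What is new is the exact tradeoff, which shows that at a given $\lambda_d$, unresolved, correlated, or very strong sources cost nothing in the worst case.

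Several ideas are borrowed. Selecting the smallest model that passes a test is used in [17]–[19]. Our local search region is a level set of a Fourier leverage function, a tool used for sampling in [20]. The lower bounds combine the truncated second moment method [21] with the change of measure underlying Hoeffding's tradeoff [22]. Related exact risks for Gaussian sequences appear in [23].

Section II gives the model, and Section III constructs the detector. Section IV states the results, Section V evaluates them numerically, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

A half-wavelength ULA with $m$ antennas records the independent snapshots

$$\boldsymbol x_t=\boldsymbol A\boldsymbol s_t+\boldsymbol w_t,\qquad t=1,\dots,n. \tag{1}$$

Here $\boldsymbol A=[\boldsymbol a(\omega_1),\dots,\boldsymbol a(\omega_d)]$ and $\boldsymbol a(\omega)=m^{-1/2}[1,e^{\mathrm j\omega},\dots,e^{\mathrm j(m-1)\omega}]^T$. The electrical angles $\omega_i=\pi\sin\varphi_i$ are distinct points of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The signals $\boldsymbol s_t\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol R_s)$ and the noise $\boldsymbol w_t\sim\mathcal{CN}(\boldsymbol 0,\tau\boldsymbol I)$ are independent, and $\boldsymbol R_s$ is nonsingular. Thus $\boldsymbol R=\boldsymbol A\boldsymbol R_s\boldsymbol A^H+\tau\boldsymbol I$ has eigenvalues

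$$\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=\dots=\lambda_m=\tau. \tag{2}$$

The sample covariance $\hat{\boldsymbol R}=n^{-1}\sum_t\boldsymbol x_t\boldsymbol x_t^H$ has eigenvalues $\ell_1\ge\dots\ge\ell_m$.

A *scene* is a choice of $d\le K$, the angles, $\boldsymbol R_s$, and $\tau$. Only the bound $K\ge1$ is known. A detector $\tilde d$ has error probabilities $P_{\rm fa}=\mathrm{Prob}(\tilde d>d)$ and $P_{\rm md}=\mathrm{Prob}(\tilde d<d)$. It has *level* $\alpha$ if $P_{\rm fa}\le\alpha$ in every scene.

All parameters may depend on $m$. We assume throughout that

$$\frac mn\to c\in(0,\infty),\quad \alpha\le\frac12,\quad \Lambda\triangleq\log\frac m\alpha=O(n),\quad K\log(K\log m)=o(\Lambda). \tag{3}$$

The last condition always holds for fixed $K$, which is the setting of [1].

For $1\le d\le K$ and $\gamma>1$, let $\mathcal S(d,\gamma)$ be the set of scenes with $d$ sources and $\lambda_d\ge\gamma\tau$. The quantity to be determined is

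$$\beta^*(d,\gamma)=\inf_{\tilde d\text{ of level }\alpha}\ \sup_{\mathcal S(d,\gamma)}P_{\rm md}. \tag{4}$$

We write $\Phi$ for the standard normal distribution function, $h(x)=x-1-\log x$, and $h_+(x)=h(\max(x,1))$.

## III. Bayesian Information Criterion on the Array Manifold

### A. BIC

Estimate the noise power by

$$\hat\tau=\frac1{m-K}\sum_{i>K}\ell_i. \tag{5}$$

Suppose that a fitted covariance has a unit eigenvector $\boldsymbol f$ with eigenvalue $\hat\tau$. Allowing this eigenvalue to increase raises the maximized log-likelihood by

$$n\,h_+\big(\boldsymbol f^H\hat{\boldsymbol R}\boldsymbol f/\hat\tau\big). \tag{6}$$

A BIC compares this gain with a penalty, namely the logarithm of the number of distinguishable choices of $\boldsymbol f$. When $\boldsymbol f$ is unrestricted, as in [1], the penalty is of order $m\log n$. The array manifold leaves far fewer choices.

### B. Proposed BIC Variant

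A *model* $\Omega$ is a finite multiset of points of $\mathbb T$, and $\Omega+\Omega'$ denotes the union with multiplicities added. Let $V(\Omega)$ be the span of $\boldsymbol a(\omega),\boldsymbol a'(\omega),\dots,\boldsymbol a^{(r-1)}(\omega)$, where $\omega$ runs over the points of $\Omega$ and $r$ is the multiplicity of $\omega$. This subspace has dimension $|\Omega|$ when $|\Omega|\le m$. Its orthogonal projector is $\boldsymbol P_\Omega$.

For $J\subset\mathbb T$, let $\mathcal F(\Omega,J,q)$ be the set of unit vectors that are orthogonal to $V(\Omega)$ and lie in $V(\Omega+\Omega')$ for some $\Omega'$ consisting of at most $q$ points of $J$. Put

$$\eta=\frac1{K\log m},\qquad \mathcal N(\Omega)=\{\omega:\|\boldsymbol P_\Omega\boldsymbol a(\omega)\|\ge\eta\}. \tag{7}$$

We consider two ways to enlarge $\Omega$. The first adds one source anywhere. The second adds up to $K$ sources inside the beams already occupied by $\Omega$. The corresponding families and penalties are

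$$\mathcal F_1(\Omega)=\mathcal F(\Omega,\mathbb T,1),\qquad \mathcal P_1=\log m+3\log(1/\eta), \tag{8a}$$

$$\mathcal F_2(\Omega)=\mathcal F(\Omega,\mathcal N(\Omega),K),\qquad \mathcal P_2=8K\log(1/\eta). \tag{8b}$$

With prior log-odds $\mathcal P_0=\log(1/\alpha)+\Lambda(\log m)^{-3/4}$ against an enlargement, define

$$\Delta\mathrm{BIC}_i(\Omega)=-2n\sup_{\boldsymbol f\in\mathcal F_i(\Omega)}h_+\!\left(\frac{\boldsymbol f^H\hat{\boldsymbol R}\boldsymbol f}{\hat\tau}\right)+2(\mathcal P_0+\mathcal P_i),\qquad i=1,2, \tag{9}$$

where an empty supremum is zero. Call $\Omega$ *adequate* if both differences are nonnegative. The estimate of the source number is

$$\hat d=\min\big(\{|\Omega|:\Omega\text{ is adequate}\}\cup\{K\}\big). \tag{10}$$

**TABLE I. Summary of the Proposed Detector**

| Step | Operation |
|---|---|
| 1 | Compute $\hat{\boldsymbol R}$ and $\hat\tau$. |
| 2 | For $k=0,\dots,K-1$, search for an adequate model with $k$ points. |
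| 3 | Return the first successful $k$, or $K$ if there is none. |

Let $y,y_1,y_2>1$ solve

$$nh(y)=\Lambda,\qquad nh(y_i)=\mathcal P_0+\mathcal P_i. \tag{11}$$

Then $\Omega$ is adequate exactly when $\boldsymbol f^H\hat{\boldsymbol R}\boldsymbol f\le\hat\tau y_i$ for all $\boldsymbol f\in\mathcal F_i(\Omega)$ and $i=1,2$.

*Remark:* The Bayesian reading only motivates (9), and the proofs do not use it. The two families reflect a dichotomy. An undersized model either leaves a true source outside its beams, which $\mathcal F_1$ reveals, or covers all the sources with too few dimensions, which $\mathcal F_2$ reveals. A joint search for several sources over the whole circle would instead carry a penalty of order $K\log m$.

## IV. Performance Analysis

Sections IV-A to IV-C concern the ULA model (1) under (3). We denote by $\hat\beta(d,\gamma)$ the supremum of $P_{\rm md}$ over $\mathcal S(d,\gamma)$ for the detector (10), which knows neither $d$ nor $\gamma$.

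### A. Probability of False Alarm

***Theorem 1:*** The detector (10) satisfies $P_{\rm fa}=o(\alpha)$ uniformly over all scenes. In particular, it has level $\alpha$ for all large $m$.

The proof is in Appendix B. No condition on the source strengths is needed.

### B. Analytic Probability of Missed Detection

***Theorem 2:*** Suppose that $\alpha\to0$ and $\Lambda=O(\log m)$, so that (3) requires $K=o(\log m/\log\log m)$. For all sequences $1\le d\le K$ and $\gamma>1$, both $\beta^*(d,\gamma)$ and $\hat\beta(d,\gamma)$ equal

$$1-\Phi\Big(\sqrt n(\gamma-1)-\sqrt{2\log(m/\alpha)}\Big)^d+o(1). \tag{12}$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. Formula (12) is the counterpart of [1, eq. (42)]. It allows repeated eigenvalues and cannot be improved by any detector. The lower bound uses orthogonal, uncorrelated sources of equal power, so these scenes are asymptotically least favorable.

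***Corollary 1:*** Let $K=o(\log m/\log\log m)$. There is a detector with $P_{\rm fa}\to0$ uniformly over all scenes, and $P_{\rm md}\to0$ uniformly over the scenes with $\lambda_d\ge\gamma\tau$, if and only if

$$K\Big[1-\Phi\big(\sqrt n(\gamma-1)-\sqrt{2\log m}\big)\Big]\to0. \tag{13}$$

*Proof:* For sufficiency, take $\alpha=1/\log m$. For necessity, take the larger of $1/\log m$ and the detector's worst-case $P_{\rm fa}$. In both cases $\sqrt{2\Lambda}=\sqrt{2\log m}+O(\log\log m/\sqrt{\log m})$. The claim follows from Theorems 1 and 2 and (C.4). ∎

For $K\to\infty$, the boundary in (13) is $\sqrt n(\gamma-1)=\sqrt{2\log m}+\sqrt{2\log K}+o(1)$.

### C. Optimal Error Exponents

Beyond the boundary, (12) says only that the probability tends to zero. The next theorem gives its rate at every level allowed by (3).

***Theorem 3:*** Suppose that $\gamma$ is bounded and that $\gamma-1\ge(1+\epsilon)(y-1)$ for a fixed $\epsilon>0$, with $y$ as in (11). For every sequence $1\le d\le K$, both $\beta^*(d,\gamma)$ and $\hat\beta(d,\gamma)$ equal

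$$\exp\{-(1+o(1))\,n\,h(y/\gamma)\}. \tag{14}$$

The proof is also in Appendices C and D. For example, take $\alpha=m^{-a}$ and $n(\gamma-1)^2=2r\log m$, with fixed $a>0$ and $r>1+a$. Then (14) is $m^{-(\sqrt r-\sqrt{1+a})^2+o(1)}$. Taking $\alpha=e^{-nh(y_0)}$ gives the following result.

***Corollary 2:*** Fix $1<y_0<\gamma$ and let $K=o(m/\log m)$. For large $m$, the detector (10) with $\alpha=e^{-nh(y_0)}$ satisfies

$$P_{\rm fa}\le e^{-nh(y_0)},\qquad P_{\rm md}\le e^{-nh(y_0/\gamma)+o(n)}. \tag{15}$$

The first bound holds in all scenes, and the second in all scenes with $\lambda_d\ge\gamma\tau$. No detector that satisfies the first bound has a larger worst-case exponent in the second.

These exponents do not depend on $c$, and they remain positive for $\gamma<1+\sqrt c$.

### D. Other Array Geometries

The exponent in (14) is also achievable with other calibrated arrays, under stronger restrictions. Replace the ULA response by any known map $\boldsymbol a(\varphi)$, $\varphi\in[-\pi,\pi]$, that is Lipschitz with constant $m^B$ for a fixed $B>0$. Consider the scenes in which $\boldsymbol A$ has full column rank and $\|\boldsymbol R_s\|\le\tau m^B$.

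Let $\mathcal G$ be a uniform grid of $\lceil 7m^{2B+2}\rceil$ angles, and let $y_3>1$ solve $nh(y_3)=\mathcal P_0+K\log|\mathcal G|$. Define $\check d$ as the largest $k\le K$ for which some $k$ grid steering vectors span a $k$-dimensional space whose unit vectors all satisfy $\boldsymbol f^H\hat{\boldsymbol R}\boldsymbol f>\hat\tau y_3$.

***Proposition 1:*** Assume (3) and $K\log m=o(\Lambda)$. Uniformly over the scenes just described, $\check d$ has $P_{\rm fa}=o(\alpha)$. If also $\lambda_d\ge\gamma\tau$ with $\gamma$ as in Theorem 3, its $P_{\rm md}$ is at most (14).

The proof is in Appendix E. No converse is claimed for general arrays.

## V. Numerical Results

The values in this section are evaluations of the asymptotic formulas, not Monte Carlo results. The remainder in Theorem 2 is only shown to vanish, and it may matter at moderate $m$.

Take $n=2m$, $d=3$, and $\alpha=10^{-3}$. Table II lists the value of $\gamma-1$ at which the leading term of (12) equals $0.1$. For comparison, the phase transition lies at $\gamma-1=\sqrt c=0.707$.

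**TABLE II. Required Signal Level According to (12)**

| $m$ | $\gamma-1$ | Distance below the transition |
|---|---|---|
| 50 | 0.647 | 0.4 dB |
| 200 | 0.338 | 3.2 dB |
| 1000 | 0.158 | 6.5 dB |

The two exponents in (15) coincide at $y_0=\gamma\log\gamma/(\gamma-1)$. For $\gamma=1.5$, their common value is about $0.0205$. At $c=1/2$, the analysis of [1] gives $P_{\rm md}=1$ for the same signal level.

## VI. Conclusion

For a large calibrated ULA, a BIC that penalizes new directions and local refinements separately attains the minimax tradeoff between false alarm and missed detection, in the sense of Theorems 2 and 3. It needs no angular separation, no bound on the dynamic range, and no knowledge of the noise power. Unlike the criterion of [1], it uses the array response and a multidimensional search. Whether a fast algorithm attains the same tradeoff is left open.

## Appendix A
## Size of the Candidate Families

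In all appendices, $m$ is sufficiently large. The letter $C$ denotes constants that may depend on $c$, $\epsilon$, $B$, and the constants implicit in the assumptions, but not on $m$ or the scene.

***Lemma 1:*** If $\Omega=\{\omega_i\}$ and $\Omega'=\{\omega_i'\}$ have the same size, smaller than $m$, then

$$\|\boldsymbol P_\Omega-\boldsymbol P_{\Omega'}\|\le\frac m2\sum_i|\omega_i-\omega_i'|.$$

*Proof:* It suffices to move one point $\omega$ to $\omega'$. Identify $\boldsymbol f\in\mathbb C^m$ with the polynomial $F(z)=\sum_{l=0}^{m-1}\bar f_lz^l$, equipped with the Euclidean norm of its coefficients. Then $\boldsymbol f\perp V(\Omega)$ exactly when $\prod_i(z-e^{\mathrm j\omega_i})$ divides $F$.

For such an $F$, write $F=(z-e^{\mathrm j\omega})G$. After a rotation of $z$, $\|F\|^2$ is the quadratic form of the second-difference matrix of order $m-1$ in the coefficients of $G$. The least eigenvalue of this matrix is $4\sin^2(\pi/2m)\ge4/m^2$, so $\|G\|\le(m/2)\|F\|$.

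The polynomial $(z-e^{\mathrm j\omega'})G$ represents a vector in $V(\Omega')^\perp$ within $(m/2)|\omega-\omega'|\|F\|$ of $\boldsymbol f$. Since the two complements have equal dimension, the bound on the projectors follows. ∎

***Lemma 2:*** If $|\Omega|+q<m$ and $0<u<1$, then $\mathcal F(\Omega,\mathbb T,q)$ has a $u$-net of at most $(200qm/u^3)^q$ points. If $|\Omega|\le K$, then $\mathcal F_i(\Omega)$ has an $\eta$-net of at most $200e^{\mathcal P_i}$ points, all in $\mathcal F(\Omega,\mathbb T,K)$.

*Proof:* Suppose that $N$ points cover $J$ within the radius $r=u/(2qm)$. By repeating points, we may assume that $|\Omega'|=q$. Round $\Omega'$ to the covering points. By Lemma 1, the projector $\boldsymbol P_{\Omega+\Omega'}-\boldsymbol P_\Omega$ changes by at most $u/4$. Each unit vector in its range is therefore within $u/2$ of the unit sphere of the rounded range. That sphere has a $(u/2)$-net of at most $(5/u)^{2q}$ points. Hence $\mathcal F(\Omega,J,q)$ has a $u$-net of at most $(25N/u^2)^q$ points.

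For $J=\mathbb T$, we can take $N\le8qm/u$. This proves the first assertion and the case $i=1$.

For $i=2$, take $u=\eta$, $q=K$, and a maximal $r$-separated subset of $\mathcal N(\Omega)$. The function $\psi(\omega)=\|\boldsymbol P_\Omega\boldsymbol a(\omega)\|$ is $m$-Lipschitz, and Parseval's identity gives

$$\int_{\mathbb T}\psi^2\,d\omega=\frac{2\pi|\Omega|}m.$$

The arcs of length $r$ centered at the chosen points have disjoint interiors, and $\psi\ge3\eta/4$ on them. Thus $N\le23K^2/\eta^3$. The net has at most $(575K^2/\eta^5)^K\le\eta^{-8K}$ points. ∎

## Appendix B
## Proof of Theorem 1

The detector is scale invariant, so set $\tau=1$. Let $\Omega_0$ be the true model, and put

$$S=V(\Omega_0),\qquad \boldsymbol W=\boldsymbol R^{-1/2}\hat{\boldsymbol R}\boldsymbol R^{-1/2}.$$

Let $\Gamma_\nu$ denote a gamma variable with shape $\nu$ and unit scale. For a fixed unit vector $\boldsymbol g$, the form $\boldsymbol g^H\boldsymbol W\boldsymbol g$ is distributed as $\Gamma_n/n$. Chernoff's inequality bounds its upper tail at $x\ge1$, and its lower tail at $x\le1$, by $e^{-nh(x)}$. We also use the standard bound

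$$\mathrm{Prob}\big(|\Gamma_\nu/\nu-1|>\sqrt{2x/\nu}+x/\nu\big)\le2e^{-x}. \tag{B.1}$$

Condition (3) implies

$$K\log m=o(\sqrt{\Lambda n}). \tag{B.2}$$

Indeed, if $K\ge\sqrt m$, then $K\log m\le2K\log K=o(\Lambda)$. Otherwise, $K\le\Lambda$ and $\sqrt K\log m=o(\sqrt n)$.

***Lemma 3:*** Let $\Lambda\le M=O(n)$ and $\Delta=\sqrt{M/n}/\log m$. On an event $\mathcal E$ of probability at least $1-e^{-M}$,

$$|\hat\tau-1|\le C\Delta, \tag{B.3}$$

$$\|\boldsymbol P_\Omega(\boldsymbol W-\boldsymbol I)\boldsymbol P_\Omega\|\le C\sqrt{KM/n}\quad\text{for all }|\Omega|\le3K. \tag{B.4}$$

Consequently, on $\mathcal E$, unit vectors $\boldsymbol f,\boldsymbol g$ that lie in a common such $V(\Omega)$ satisfy

$$\|\boldsymbol f-\boldsymbol g\|\le3\eta\ \Longrightarrow\ |\boldsymbol f^H\boldsymbol W\boldsymbol f-\boldsymbol g^H\boldsymbol W\boldsymbol g|\le C\Delta. \tag{B.5}$$

Moreover, for $d\ge1$ and $0<z\le1-C\Delta$, the minimum $\sigma$ of $\boldsymbol g^H\boldsymbol W\boldsymbol g$ over the unit vectors of $S$ satisfies

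$$\mathrm{Prob}(\sigma\le z)\le e^{-M}+(3/\eta)^{2K}e^{-nh(z+C\Delta)}. \tag{B.6}$$

*Proof:* We use three events, each of which fails with probability at most $2e^{-M-2}$.

First, apply (B.1) on a $1/4$-net of the unit sphere of $\mathbb C^m$ with at most $9^{2m}$ points. This gives $\|\boldsymbol W\|\le C$.

Second, by Lemma 2, $\mathcal F(\emptyset,\mathbb T,3K)$ has a $(1/m)$-net of at most $m^{18K}$ points. Apply (B.1) on this net with $x=18K\log m+M+2$, which is both $O(n)$ and $O(KM)$. Passing from the net to the whole set costs $C/m$. This proves (B.4). Then (B.5) follows from $\eta\sqrt{KM/n}\le\Delta$.

Third, let $Z$ be the trace of the compression of $\hat{\boldsymbol R}$ to $S^\perp$. On this subspace, the quadratic forms of $\hat{\boldsymbol R}$ and $\boldsymbol W$ agree. Since $nZ\sim\Gamma_{n(m-d)}$, (B.1) gives $|Z/(m-d)-1|\le C\sqrt M/n$. Eigenvalue interlacing and $d\le K$ give

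$$Z-K\|\boldsymbol W\|\le(m-K)\hat\tau\le Z.$$

Hence $|\hat\tau-1|\le C(K/m+\sqrt M/n)$, and (B.3) follows from (B.2).

Finally, take an $\eta$-net of the unit sphere of $S$ with at most $(3/\eta)^{2K}$ points. Then (B.5) and Chernoff's inequality give (B.6). ∎

By (3) and (11), the numbers $y,y_1,y_2$ are bounded and $nh(y_i)\le(1+o(1))\Lambda$. Since $h(1+t)/t$ increases for $t>0$,

$$\max(y_1,y_2)-1\le(1+o(1))(y-1). \tag{B.7}$$

To prove Theorem 1, take $M=\Lambda$. If $\hat d>d$, then $\Omega_0$ is not adequate. Hence, for some $i$, there is an $\boldsymbol f\in\mathcal F_i(\Omega_0)\subset S^\perp$ with $\boldsymbol f^H\boldsymbol W\boldsymbol f>\hat\tau y_i$.

Let $\boldsymbol g$ be the nearest point of the deterministic net of Lemma 2. The vectors $\boldsymbol f$ and $\boldsymbol g$ lie in a common $V(\Omega)$ with $|\Omega|\le3K$. On $\mathcal E$, therefore, $\boldsymbol g^H\boldsymbol W\boldsymbol g\ge y_i-C\Delta$.

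The function $h_+$ is convex, and $h'(y_i)=1-1/y_i\le\sqrt{2h(y_i)}$. It follows that

$$nh_+(y_i-C\Delta)\ge\mathcal P_0+\mathcal P_i-C\Lambda/\log m. \tag{B.8}$$

A union bound over the two nets yields

$$P_{\rm fa}\le\frac\alpha m+400\,\alpha\exp\left\{-\frac\Lambda{(\log m)^{3/4}}+\frac{C\Lambda}{\log m}\right\}=o(\alpha),$$

because $\Lambda\ge\log m$. ∎

## Appendix C
## Upper Bounds in Theorems 2 and 3

***Lemma 4:*** Let $M$, $\Delta$, and $\mathcal E$ be as in Lemma 3. Suppose that the scene is in $\mathcal S(d,\gamma)$ and that $\gamma-1=O(\sqrt{M/n})$. On $\mathcal E\cap\{\hat d<d\}$,

$$\sigma\le\max(y_1,y_2)/\gamma+C\Delta. \tag{C.1}$$

If $M=O(\log m)$, then on the same event

$$\sigma\le\frac{y_2}\gamma+C\Delta\qquad\text{or}\qquad\min_{i\le d}\boldsymbol a(\omega_i)^H\boldsymbol W\boldsymbol a(\omega_i)\le\frac{y_1}\gamma+C\Delta. \tag{C.2}$$

*Proof:* Let $\Omega$ be adequate with $|\Omega|<d$. For a unit vector $\boldsymbol f$, put $\tilde{\boldsymbol f}=\boldsymbol R^{1/2}\boldsymbol f/\|\boldsymbol R^{1/2}\boldsymbol f\|$, so that

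$$\tilde{\boldsymbol f}^H\boldsymbol W\tilde{\boldsymbol f}=\frac{\boldsymbol f^H\hat{\boldsymbol R}\boldsymbol f}{\boldsymbol f^H\boldsymbol R\boldsymbol f}.$$

*Case 1: All true angles lie in $\mathcal N(\Omega)$.* Since $\dim S>\dim V(\Omega)$, there is a unit vector $\boldsymbol f\in S\cap V(\Omega)^\perp$. It lies in $V(\Omega+\Omega_0)$ and hence in $\mathcal F_2(\Omega)$. Also $\tilde{\boldsymbol f}\in S$ and $\boldsymbol f^H\boldsymbol R\boldsymbol f\ge\gamma$. Adequacy gives $\sigma\le\hat\tau y_2/\gamma$, which implies both (C.1) and (C.2).

*Case 2: Some $\omega_i$ lies outside $\mathcal N(\Omega)$.* Let $\boldsymbol f$ be the normalized projection of $\boldsymbol a(\omega_i)$ onto $V(\Omega)^\perp$. Then $\boldsymbol f\in\mathcal F_1(\Omega)$, and the sine of its angle with $\boldsymbol a(\omega_i)$ is less than $\eta$. Therefore

$$\|\boldsymbol f-\boldsymbol a(\omega_i)\|\le2\eta,\qquad \mathrm{dist}(\boldsymbol f,S)\le\eta,\qquad \boldsymbol f^H\boldsymbol R\boldsymbol f\ge\gamma-(\gamma-1)\eta^2.$$

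Since $(\gamma-1)\eta^2\le C\Delta$, adequacy and (B.3) give

$$\tilde{\boldsymbol f}^H\boldsymbol W\tilde{\boldsymbol f}\le y_1/\gamma+C\Delta. \tag{C.3}$$

The matrix $\boldsymbol R^{1/2}-\boldsymbol I$ is positive semidefinite with range $S$. Hence $\tilde{\boldsymbol f}\in V(\Omega+\Omega_0)$ and $\mathrm{dist}(\tilde{\boldsymbol f},S)\le\eta$, however strong the sources are. Thus $\tilde{\boldsymbol f}$ is within $2\eta$ of a unit vector of $S$, and (B.5) proves (C.1).

Now let $M=O(\log m)$, so that $K\le\log m$. Adequacy, (B.3), and (B.4) give

$$\boldsymbol f^H\boldsymbol R\boldsymbol f\le\frac{\hat\tau y_1}{\tilde{\boldsymbol f}^H\boldsymbol W\tilde{\boldsymbol f}}\le1+\frac{C\log m}{\sqrt n}.$$

As $(\sqrt x-1)^2\le x-1$ for $x\ge1$, we obtain $\|(\boldsymbol R^{1/2}-\boldsymbol I)\boldsymbol f\|^2\le C\log m/\sqrt n=o(\eta^2)$. Consequently, $\|\tilde{\boldsymbol f}-\boldsymbol a(\omega_i)\|\le3\eta$. Now (B.5) and (C.3) prove (C.2). ∎

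*Upper bound in Theorem 2:* We first note that

$$\frac{\partial}{\partial s}\Phi(s)^d\le1+\sqrt{2\log d}. \tag{C.4}$$

For $s\ge\sqrt{2\log d}$, this follows from $d\,\Phi'(s)\le1$. For smaller $s$, use $\Phi'(s)\le(1+\max(s,0))(1-\Phi(s))$ and $d(1-\Phi)\Phi^{d-1}\le1$.

Put $\rho=\sqrt{2\Lambda}$ and $s=\sqrt n(\gamma-1)-\rho$. If $s<-(\log m)^{1/4}$, then (12) is $1+o(1)$ and there is nothing to prove. If $s>\rho$, lower $\gamma$ until $s=\rho$. This enlarges the class of scenes, while $1-\Phi(\rho)^d\to0$. We may therefore assume that $-(\log m)^{1/4}\le s\le\rho$ and apply Lemma 4 with $M=\Lambda$.

Expanding $h$ at $1$ in (11) gives, for some constant $c_0>0$,

$$\sqrt n(y_1-1)=\rho+O((\log m)^{-1/4}),\qquad \sqrt n(y_2-1)\le\rho-c_0\sqrt{\log m}.$$

The second relation uses $nh(y_2)=\Lambda-(1-o(1))\log m$. Also, $\sqrt n\Delta=O((\log m)^{-1/2})$ and $(3/\eta)^{2K}=m^{o(1)}$. By (B.6), the first alternative in (C.2) has probability $o(1)$.

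The second alternative implies $\min_i\xi_i\le-s+C(\log m)^{-1/4}$, where

$$\xi_i=\frac1{\sqrt n}\sum_{t=1}^n\Big(|\boldsymbol a(\omega_i)^H\boldsymbol R^{-1/2}\boldsymbol x_t|^2-1\Big).$$

The summands are centered unit exponentials, and $\mathrm{Cov}(\xi_i,\xi_l)=|\boldsymbol a(\omega_i)^H\boldsymbol a(\omega_l)|^2\ge0$.

We use two published results. By [24, Prop. 2.1], a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^d$, whose coordinates have unit variance and uniformly bounded subexponential norm, matches the Gaussian law with the same covariance on all rectangles to within $C(\log^7(3dn)/n)^{1/6}$. By Slepian's inequality [25], jointly Gaussian standard normal variables $G_1,\dots,G_d$ with nonnegative correlations satisfy $\mathrm{Prob}(\min_iG_i>-x)\ge\Phi(x)^d$. Hence

$$P_{\rm md}\le1-\Phi\big(s-C(\log m)^{-1/4}\big)^d+o(1)=1-\Phi(s)^d+o(1),$$

where the last step uses (C.4) and $d\le\log m$. ∎

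*Upper bound in Theorem 3:* Put $E=nh(y/\gamma)$. The assumptions give $\gamma-y\asymp\gamma-1$, and $y/\gamma$ is bounded away from zero. Thus

$$E\asymp n(\gamma-1)^2\ge n(y-1)^2\ge2\Lambda.$$

Since $|h'|\le\gamma-1$ on $[1/\gamma,1]$,

$$|nh(z)-E|\le CE\,\frac{|z-y/\gamma|}{\gamma-1},\qquad 1/\gamma\le z\le1. \tag{C.5}$$

Take $M=\Lambda+2E$. Then $\sqrt{M/n}\asymp\gamma-1$ and $\Delta=o(\gamma-1)$. By (C.1) and (B.7), a missed detection on $\mathcal E$ forces $\sigma\le y/\gamma+o(\gamma-1)$. Now (B.6) and (C.5) give

$$P_{\rm md}\le2e^{-2E}+(3/\eta)^{2K}e^{-(1-o(1))E}.$$

Since $K\log(3/\eta)=o(\Lambda)=o(E)$, this is $e^{-(1-o(1))E}$. ∎

## Appendix D
## Lower Bounds in Theorems 2 and 3

By Theorem 1, $\beta^*\le\hat\beta$, so it remains to bound $\beta^*$ from below. Let $\tilde d$ be any detector of level $\alpha$.

Set $\tau=1$, and draw the $d$ angles uniformly without replacement from $\{2\pi l/m:0\le l<m\}$. The corresponding $m$ steering vectors are orthonormal. Let the sources be uncorrelated, with powers $\gamma_i-1$. Given the angles, the beam outputs are independent. The average power $T$ of a beam is distributed as $\Gamma_n/n$ if the beam is empty, and as $\gamma_i\Gamma_n/n$ if it carries source $i$.

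The likelihood ratio between these two states of a beam is

$$L_i(T)=\exp\{n[(1-1/\gamma_i)T-\log\gamma_i]\}.$$

In the beam that carries source $i$,

$$\log L_i=nh(\gamma_i)+\sqrt n(\gamma_i-1)\xi,\qquad \xi=(\Gamma_n-n)/\sqrt n. \tag{D.1}$$

Put $b=e^\Lambda/\log^2m$. Let $\mathcal B_i$ be the event that $L_i\le b$ in this beam, and let $q_i=\mathrm{Prob}(\mathcal B_i)$. These events are independent.

***Lemma 5:*** $\ \mathrm{Prob}(\tilde d\ge d,\ \mathcal B_i)\le\big(\alpha q_i^2+2q_i/\log^2m\big)^{1/2}$.

*Proof:* Condition on the other $d-1$ angles, and let $\mathbb E_0$ refer to the scene without source $i$. Let $\bar L$ be the average of $L_i\mathbb 1\{L_i\le b\}$ over the $m-d+1\ge m/2$ free beams. The conditional probability in question equals $\mathbb E_0[\bar L\,\mathbb 1\{\tilde d\ge d\}]$.

Under $\mathbb E_0$, the averaged terms are independent, with mean $q_i$ and second moment at most $bq_i$. Hence $\mathbb E_0\bar L^2\le q_i^2+2bq_i/m$. In that scene, $\{\tilde d\ge d\}$ is a false alarm and has probability at most $\alpha$. The Cauchy–Schwarz inequality completes the proof. ∎

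*Lower bound in Theorem 2:* Take $\gamma_i=\gamma$ for all $i$, write $q=q_i$, and define $\rho$ and $s$ as in Appendix C. Fix $u\in(0,1/2)$, and suppose first that $u\le\Phi(s)^d\le1-u$. Then $s^2=O(\log\log m)$.

By (D.1), $\mathcal B_i$ is an event of the form $\{\xi\le-s+O(\log\log m/\rho)\}$. The Berry–Esseen theorem and (C.4) give

$$(1-q)^d=\Phi(s)^d+o(1).$$

In particular, $dq=O(1)$. By Lemma 5,

$$\mathrm{Prob}(\tilde d\ge d)\le(1-q)^d+\left(\alpha(dq)^2+\frac{2d^2q}{\log^2m}\right)^{1/2}=\Phi(s)^d+o(1),$$

because $\alpha\to0$ and $d\le\log m$. Some realization of the angles therefore has $P_{\rm md}\ge1-\Phi(s)^d-o(1)$.

If $\Phi(s)^d<u$, raise $\gamma$ until equality holds. This shrinks the class of scenes, so $\beta^*\ge1-u-o(1)$. If $\Phi(s)^d>1-u$, use $\beta^*\ge0$. In all cases, $\beta^*\ge1-\Phi(s)^d-u-o(1)$, and $u$ is arbitrary. ∎

*Lower bound in Theorem 3:* Fix $u\in(0,1)$. Take $\gamma_1=\dots=\gamma_{d-1}=\gamma$ and

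$$\gamma_d=\gamma'\triangleq1+(1-u)(y-1).$$

Convexity gives $nh(\gamma')\le(1-u)\Lambda$, and $\sqrt n(\gamma'-1)=O(\sqrt\Lambda)$. By (D.1) and Chebyshev's inequality, $q_d\to1$. Lemma 5 and $\alpha\le1/2$ then give

$$\mathrm{Prob}(\tilde d\ge d)\le1-q_d+\sqrt{1/2+o(1)}\le3/4.$$

Hence there are fixed angles for which the resulting law $\mathbb Q$ has $\mathbb Q(\tilde d<d)\ge1/4$.

Let $\mathbb P$ be the law with the same angles and $\gamma_d=\gamma$. Its scene lies in $\mathcal S(d,\gamma)$. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean $nh(\gamma'/\gamma)$ and standard deviation $v=\sqrt n(1-\gamma'/\gamma)=O(\sqrt E)$. Chebyshev's inequality and a change of measure give

$$\mathbb P(\tilde d<d)\ge\left(\frac14-\frac19\right)\exp\{-nh(\gamma'/\gamma)-3v\}.$$

By (C.5), $nh(\gamma'/\gamma)\le(1+Cu)E$. Since $E\to\infty$ and $u$ is arbitrary, $\beta^*\ge e^{-(1+o(1))E}$. ∎

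## Appendix E
## Proof of Proposition 1

Set $\tau=1$, and let $S$ be the range of $\boldsymbol A$. The proof of (B.3) does not use the array geometry. By unitary invariance of $\boldsymbol W$, (B.6) holds for any fixed subspace of dimension between $1$ and $K$. Since $nh(y_3)\le(1+o(1))\Lambda$, the analogues of (B.7) and (B.8) hold for $y_3$.

If $\check d>d$, then the span of some $d+1$ independent grid vectors passes the test. In each such span, fix in advance a unit vector orthogonal to $S$. Taking $M=\Lambda$ and summing over at most $|\mathcal G|^K$ spans gives

$$P_{\rm fa}\le\alpha/m+|\mathcal G|^Ke^{-nh(y_3)+C\Lambda/\log m}=o(\alpha).$$

For missed detection, the least singular value of $\boldsymbol A$ satisfies

$$\sigma_{\min}(\boldsymbol A)^2\ge(\gamma-1)/\|\boldsymbol R_s\|\ge m^{-B-1}.$$

Rounding the true angles to $\mathcal G$ changes $\boldsymbol A$ by at most $\sqrt d\,m^{-B-2}\le\sigma_{\min}(\boldsymbol A)/m$ in norm. The rounded vectors therefore span a $d$-dimensional space $V$ whose unit vectors are within $2/m$ of $S$. These unit vectors satisfy $\boldsymbol f^H\boldsymbol R\boldsymbol f\ge\gamma-4(\gamma-1)/m^2$.

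Take $M=\Lambda+2E$. If $\check d<d$ and (B.3) holds, then the minimum of the form $\boldsymbol W$ over the unit sphere of the fixed space $\boldsymbol R^{1/2}V$ is at most $y/\gamma+o(\gamma-1)$. Now (B.6) and (C.5) give $P_{\rm md}\le e^{-(1-o(1))E}$. ∎
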